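\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ta}{\tilde a}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The Blume-Emery-Griffiths neural network at positive temperature: Gaussian noise beyond logarithmic times and a regime of heat-induced memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We follow the parallel dynamics of a fully connected Blume-Emery-Griffiths network with $N$ neurons and $\alpha N$ patterns during $N^\gamma$ time steps, where $\gamma<1/18$. The initial state is independent of all patterns but one. For every activity, every loading $\alpha>0$ and every positive temperature, we prove that the other patterns remain non-condensed, that their overlaps have an asymptotically Gaussian empirical distribution, and that they can be replaced by Gaussian vectors at a subexponential cost in probability. No stability of the dynamics is assumed, so the spin-glass region is included. For small $\alpha$ we deduce a recursion for four order parameters whose error per step does not grow with time. We then determine the long-time behaviour for activities close to one and sufficiently small loading. The network settles in a quadrupolar state with macroscopic noise, and in a range of temperatures its overlap is asymptotically \emph{proportional} to the temperature. As a consequence, on the time scale considered, one and the same network recalls a pattern when cold, loses almost all overlap with it when warmer, and recalls its active sites in part when heated further.
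\end{abstract}

\section{Introduction}

The Blume-Emery-Griffiths (BEG) network stores three-state patterns in two Hebbian matrices, one for the signs and one for the activities. It was derived from a mutual information criterion \cite{DK,BV02}. At high temperatures it has quadrupolar states, which recall where a pattern is active but not its signs \cite{BV03}. This led Boll\'e, Busquets Blanco, Shim and Verbeiren \cite{BBSV} to study its parallel dynamics at arbitrary temperature, with a signal-to-noise analysis (SNA) and with the generating functional approach. Both methods presuppose that only the cued pattern is condensed. The SNA makes further assumptions on the residual overlaps with the other patterns, and the simulations of \cite{BBSV} show that these go wrong in the spin-glass region after a few steps. What the non-condensed patterns do at long times, and where they take the network, was left open.

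For a fixed number of steps and $N\to\infty$, the feedback in such systems is well understood \cite{GDM,BBV}. It is also known for related dynamics that the law of the disorder is irrelevant on bounded time intervals \cite{BLM,DLZ,DG,AH}, and for a polylogarithmic number of iterations \cite{Han}. The obstacle to going further is that errors may be multiplied by a constant at each step. An overlap of size $N^{-1/2}$ could then become macroscopic after about $\log N$ steps. Polynomial times have been reached for particular algorithms, such as message passing with Gaussian disorder \cite{LW} and a linear iteration with non-Gaussian disorder \cite{JP}. We know of no such result for a Hebbian network in its spin-glass region.

Our main result, Theorem \ref{th:main}, passes this barrier for all activities, loadings and positive temperatures. During $N^\gamma$ steps, $\gamma<1/18$, no pattern that is independent of the initial state is recalled, and the residual overlaps stay Gaussian. Moreover, any behaviour of the neurons that is exponentially unlikely with Gaussian non-condensed patterns is also unlikely in the true network.

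The closest earlier argument is that of Dembo, Lubetzky and Zeitouni \cite{DLZ}. For asymmetric Langevin dynamics on a fixed time interval, they apply Lindeberg's method (see also \cite{Ch}) to the likelihood of a path, and we borrow this idea. Our estimate has to be polynomial in the time and has to cope with symmetric Hebbian couplings. It closes because the error of the replacement is cubic in the overlaps, whereas with Gaussian patterns a large overlap has a quadratic cost, by rotation invariance. In equilibrium, the reduction to Gaussian patterns and their symmetry are used in the recent solutions of the Hopfield model \cite{ABCHIM,CCM}.

We apply the theorem to the quadrupolar states. Replica-symmetric phase diagrams of the BEG network show some re-entrance in the temperature, which has been ascribed to replica symmetry breaking \cite{BV03}. For the Hopfield model, the numerical solution of the Parisi formula indeed shows no re-entrance \cite{AF}. We prove that the BEG dynamics has a large re-entrance of entropic origin, for activities close to one, small loading and times up to $N^\gamma$ (Theorem \ref{th:heat} and Corollary \ref{co:re}).

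Section 2 defines the model. Section 3 contains the main theorem. Section 4 compares the dynamics with the SNA at small loading, and Section 5 treats the memory induced by heat. Section 6 lists what remains open. The longer calculations are in three appendices.

\section{The BEG model}

There are $N$ neurons $\sigma_i\in\{-1,0,1\}$ and $p=\lfloor\alpha N\rfloor$ patterns. The entries $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise, where $0<a<1$. With $\ta=a(1-a)$ and $\eta_i^\mu=((\xi_i^\mu)^2-a)/\ta$, the couplings and the local fields are
\[
J_{ij}=\frac1{a^2N}\sum_\mu\xi_i^\mu\xi_j^\mu,\quad
K_{ij}=\frac1N\sum_\mu\eta_i^\mu\eta_j^\mu,\quad
h_i=\sum_{j\ne i}J_{ij}\sigma_j,\quad
\theta_i=\sum_{j\ne i}K_{ij}\sigma_j^2 .
\]
At temperature $T=1/\beta>0$ the neurons are updated simultaneously and independently. Neuron $i$ takes the value $k$ at time $t+1$ with probability $\pi(k|h_i(t),\theta_i(t))$, where
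\begin{equation}
\pi(k|h,\theta)=\frac{\exp\beta(kh+k^2\theta)}{1+2e^{\beta\theta}\cosh\beta h}.
\end{equation}
Let $V(h,\theta)$ and $W(h,\theta)$ be the means of $k$ and $k^2$ under $\pi$, and let $V_i(t)$, $W_i(t)$ be their values at the fields of neuron $i$. We have $\nabla\log\pi=\beta(k-V,k^2-W)$, and the second and third derivatives of $\log\pi$ are bounded as well.

The cued pattern is $\xi=\xi^1$, and $\eta=\eta^1$. \emph{We always assume that the pair $(\xi,\sigma(0))$ is independent of the other $M=p-1$ patterns.} The overlaps with the cued pattern are
\[
m(t)=\frac1{aN}\sum_i\xi_i\sigma_i(t),\qquad l(t)=\frac1N\sum_i\eta_i\sigma_i^2(t).
\]
We collect the other patterns in two $N\times M$ matrices, $A_{i\mu}=\xi_i^\mu/\sqrt a$ and $B_{i\mu}=\sqrt{\ta}\,\eta_i^\mu$ for $\mu\ge2$. The \emph{entries} $w_{i\mu}=(A_{i\mu},B_{i\mu})\in\RR^2$ are independent and bounded, with mean zero and unit covariance matrix. In this notation
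\begin{equation}\label{eq:JK}
J_{ij}=\frac{\xi_i\xi_j}{a^2N}+\frac{(AA^{T})_{ij}}{aN},\qquad
K_{ij}=\frac{\eta_i\eta_j}{N}+\frac{(BB^{T})_{ij}}{\ta N}.
\end{equation}
The non-condensed overlaps are
\[
x(t)=\frac1NA^T\sigma(t),\qquad y(t)=\frac1NB^T\sigma^2(t),\qquad X_\mu=(x_\mu,y_\mu).
\]
Up to constant factors, $\sqrt Nx_\mu$ and $\sqrt Ny_\mu$ are the residual overlaps of \cite{BBSV}. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|X\|_3^3=\sum_\mu(|x_\mu|^3+|y_\mu|^3)$. The noise amplitudes are $r(t)=|x(t)|$ and $s(t)=|y(t)|$, and we put
\[
Z(t)=(m(t),l(t),r(t),s(t)).
\]

The joint law of patterns and trajectory is $\PP$. The \emph{Gaussian network} has the same $\xi$ and $\sigma(0)$ and the couplings (\ref{eq:JK}), but the $w_{i\mu}$ are independent standard Gaussian vectors. Its law is $\QQ$.

We use two standard facts \cite[Chapters 4, 5 and 7]{Ver}.
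\begin{itemize}
\item[(F1)] An $N\times M$ matrix with independent, centred, uniformly sub-Gaussian entries has norm at most $C(\sqrt N+\sqrt M)$, except with probability $2e^{-cN}$. For standard Gaussian entries and $M\le N$ the bound can be taken to be $3\sqrt N$.
\item[(F2)] An $L$-Lipschitz function differs from its mean by more than $u$ with probability at most $2e^{-cu^2/L^2}$, if its argument is a standard Gaussian vector, or is uniform on the sphere of radius $\sqrt M$ in $\RR^M$. The same holds for a \emph{convex} $L$-Lipschitz function of independent, uniformly bounded variables (Talagrand's inequality).
\end{itemize}
Throughout, $N$ is large, and $C,c$ are positive constants independent of $N$ and $t$.

\section{The residual overlaps at long times}

\subsection{Statement of the result}

\begin{theorem}\label{th:main}
Fix $0<a<1$, $\alpha>0$, $T>0$ and $0<\gamma<1/18$. The following statements hold for large $N$, conditionally on any values of $\xi$ and $\sigma(0)$, with constants that do not depend on these values.
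\begin{itemize}
\item[(i)] With $\PP$-probability at least $1-e^{-cN^{2/3}}$,
\[
\max_{t\le N^\gamma}\|X(t)\|_3\le CN^{-1/6}.
\]
\item[(ii)] Fix $b>0$. Let $\psi=\sum_{t\le N^\gamma}c_tx(t)$ and $\psi'=\sum_{t\le N^\gamma}c'_ty(t)$, with non-random real coefficients such that $\sum_t(|c_t|+|c_t'|)\le b$. With $\PP$-probability at least $1-e^{-cN^{2/3}}$,
\begin{equation}\label{eq:char}
\Big|\frac1M\sum_{\mu\ge2}e^{\mathrm i\sqrt N(\psi_\mu+\psi'_\mu)}
-\exp\Big(-\frac N{2M}\big(|\psi|^2+|\psi'|^2\big)\Big)\Big|\le CN^{-1/6}.
\end{equation}
\item[(iii)] For every set $\cE$ of paths $(\sigma(t))_{t\le N^\gamma}$,
\[
\PP(\cE)\le e^{CN^{1/2+3\gamma}}\,\QQ(\cE)+e^{-cN^{2/3}}.
\]
\item[(iv)] Fix a compact set $\mathcal K$ inside an open set $\mathcal U\subset\RR^8$. For all $t\le N^\gamma$,
\[
\PP\big((Z(t),Z(t+1))\notin\mathcal U\big)\le e^{CN^{1/2+3\gamma}}\,\QQ\big((Z(t),Z(t+1))\notin\mathcal K\big)+e^{-cN^{2/3}}.
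\]
\end{itemize}
\end{theorem}

Part (i) bounds every non-condensed overlap by $CN^{-1/6}$. If $\sigma(0)$ is independent of all the patterns, we may apply it twice, with different patterns in the role of $\xi$. Hence \emph{a network without a cue recalls no pattern during $N^\gamma$ steps}, however small the fixed values of $\alpha$ and $T$ are.

Part (ii) says that the residual overlaps at different times are jointly Gaussian, and that those of the signs are independent of those of the activities. It covers $x(t+1)-\chi x(t)$ for any fixed $\chi$, which is the form of the modified residual overlap in the SNA. Thus, as $N\to\infty$, the SNA can be wrong about the variance of this quantity but not about the shape of its distribution. We do not claim that the variances in (\ref{eq:char}) are self-averaging.

Since $1/2+3\gamma<2/3$, parts (iii) and (iv) transfer statements that fail in the Gaussian network with probability $e^{-cN}$.

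\subsection{Thermal noise and rotation invariance}

For $0\le\lambda\le1$, let $\PP_\lambda$ be the law of the network in which each entry $w_{i\mu}$, independently, has its true distribution with probability $\lambda$ and is Gaussian otherwise. Then $\PP_1=\PP$ and $\PP_0=\QQ$. By (F1), for $C_0$ large the event
\[
\Omega=\{\|A\|,\|B\|\le C_0\sqrt N\}
\]
has probability at least $1-e^{-cN}$, uniformly in $\lambda$. We set
\[
\delta=C_1N^{-1/6}
\]
with $C_1$ large enough for the next two lemmas. The thermal part of the overlaps is $\hat X=(\hat x,\hat y)$, where
\[
\hat x(t)=\frac1NA^T\big(\sigma(t+1)-V(t)\big),\qquad
\hat y(t)=\frac1NB^T\big(\sigma^2(t+1)-W(t)\big).
\]

\begin{lemma}\label{le:thermal}
For all $t$ and $\lambda$, $\PP_\lambda(\|\hat X(t)\|_3>\delta)\le e^{-cN^{2/3}}$. Also $\PP(\|X(0)\|_3>\delta)\le e^{-cN^{2/3}}$.
\end{lemma}

\begin{proof}
Condition on entries in $\Omega$ and on the path up to time $t$. Each $\hat x_\mu(t)$ is a sum of independent centred terms. The columns of $A$ have norm at most $C_0\sqrt N$, so Hoeffding's inequality gives $\EE|\hat x_\mu(t)|^3\le CN^{-3/2}$. Hence $\EE\|\hat x(t)\|_3\le CN^{-1/6}$. The norm $\|\hat x(t)\|_3$ is a convex, $C_0N^{-1/2}$-Lipschitz function of $\sigma(t+1)$, and (F2) applies. The same argument works for $\hat y(t)$, and for $x(0)$ and $y(0)$ as functions of $A$ and of $B$.
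\end{proof}

\begin{lemma}\label{le:rot}
For all $t$, $\QQ(\|X(t)\|_3>\delta/2)\le e^{-cN^{2/3}}$. Under $\QQ$, the left side of (\ref{eq:char}) exceeds $\delta/8$ with probability at most $e^{-cN^{2/3}}$.
\end{lemma}

\begin{proof}
For orthogonal matrices $O,O'$, the substitution $(A,B)\to(AO,BO')$ preserves the Gaussian law, the couplings and $\Omega$. It replaces all $x(t),y(t)$ by $O^Tx(t),O'^Ty(t)$. So, given their norms, $\psi=|\psi|e$ and $\psi'=|\psi'|e'$ with $e,e'$ independent and uniform on the unit sphere. On $\Omega$ the norms are at most $bC_0$.

The function $\|e\|_3$ is $1$-Lipschitz with mean at most $CM^{-1/6}$. Taking $\psi=x(t)$ and $\psi'=y(t)$, the first claim follows from (F2).

The average in (\ref{eq:char}) is a $C$-Lipschitz function of $e$ and of $e'$. Its mean is within $CM^{-1/2}$ of the exponential in (\ref{eq:char}), because a coordinate of $\sqrt Me$ can be coupled to a standard Gaussian variable with mean error $CM^{-1/2}$. Now apply (F2) to $e$ and then to $e'$.
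\end{proof}

\subsection{Comparison with the Gaussian network}

We compare the two networks with a weight $e^{-H}$ that suppresses a trajectory once its overlaps have become large. Let
\[
\bar X=X\min(1,2\delta/\|X\|_3)
\]
be the radial projection of $X$ on the ball of radius $2\delta$. This map is $2$-Lipschitz for the norm $\|\cdot\|_3$. From now on $\nabla$ denotes differentiation with respect to a single entry $w_{i\mu}$, the path and all other entries being held fixed. A bound on $\nabla^3$ means a local Lipschitz bound on $\nabla^2$.

\begin{proposition}\label{pr:comp}
Let $1\le n\le2N^\gamma$, and let $\cE$ be a set of paths $(\sigma(t))_{t\le n}$. Let $H\ge0$ be a function of the path and the entries such that
\begin{itemize}
\item[(H1)] $H\ge N\delta^2$ whenever $\|X(t)\|_3\ge2\delta$ for some $t<n$;
\item[(H2)] for every entry $w_{i\mu}$,
\[
|\nabla H|\le C\Big(|\bar X_\mu(n)|+\sum_{t<n}|X_\mu(t)|+N^{-1/2}\Big),\quad
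|\nabla^2H|\le\frac{Cn}N,\quad|\nabla^3H|\le\frac{Cn}{N^{3/2}}.
\]
\end{itemize}
Then
\[
\EE_\PP[\one_\cE e^{-H}]\le e^{Cn^3\sqrt N}\,\EE_\QQ[\one_\cE e^{-H}]+e^{-cN^{2/3}}.
\]
\end{proposition}

The proof is in Appendix A. It differentiates the probability of a \emph{fixed} path with respect to $w_{i\mu}$. The logarithmic derivative is a sum over the time steps, not a product, and it involves only $X_\mu(t)$ and $\hat X_\mu(t)$. This is why sensitivity of the trajectory to the disorder does no harm.

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\varphi:\RR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[8,\infty)$. Put
\[
Y_t=\|X(t)\|_3^3/\delta^3,\qquad H_0=N\delta^2\sum_{t<n}\varphi(Y_t).
\]
Clearly $H_0$ satisfies (H1). The derivatives of $\varphi(Y_t)$ and $\varphi(8Y_t)$ vanish unless $\|X(t)\|_3\le2\delta$. In that region $X(t)=\bar X(t)$, and
\[
|\nabla Y_t|\le\frac{C|X_\mu(t)|^2}{N\delta^3},\qquad|\nabla^kY_t|\le\frac C{(N\delta)^k}\quad(k=1,2,3).
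\]
So the first three derivatives of $N\delta^2\varphi(Y_t)$ and of $N\delta^2\varphi(8Y_t)$ are bounded by $C|\bar X_\mu(t)|$, $C/N$ and $C/(N^2\delta)\le CN^{-3/2}$. In particular $H_0$ satisfies (H2).

(i) We prove the bound for all $t\le2N^\gamma$. Take $H=H_0+N\delta^2(1-\varphi(8Y_n))$, which satisfies (H1) and (H2). If $n$ is the first time at which $\|X\|_3>\delta$, then $H=0$. On the other hand, by Lemma \ref{le:rot},
\[
\EE_\QQ e^{-H}\le e^{-N\delta^2}+\QQ(\|X(n)\|_3>\delta/2)\le e^{-cN^{2/3}}.
\]
Since $n^3\sqrt N=o(N^{2/3})$, Proposition \ref{pr:comp} bounds the $\PP$-probability of a first exit at time $n\ge1$ by $e^{-cN^{2/3}}$. Lemma \ref{le:thermal} covers $n=0$. We sum over $n$.

(ii)--(iv) Take $n=\lfloor N^\gamma\rfloor+2$. Let $S$ be a smooth real function of the path and the entries with
\begin{equation}\label{eq:S}
|\nabla S|\le\frac CN\min\Big(1,\;N^{-1/2}+\max_{t<n}|X_\mu(t)|\Big),\quad
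|\nabla^2S|\le\frac C{N^2},\quad|\nabla^3S|\le\frac C{N^{5/2}}.
\end{equation}
By the chain rule, $H=H_0+N\delta^2(1-\varphi(8|S|/\delta))$ satisfies (H2). It vanishes if $|S|\ge\delta$ and $\max_{t<n}\|X(t)\|_3\le\delta$, and it is at least $N\delta^2$ if $|S|\le\delta/8$. Part (i) and Proposition \ref{pr:comp} therefore give
\begin{equation}\label{eq:transfer}
\PP(\cE,\,|S|\ge\delta)\le e^{Cn^3\sqrt N}\,\QQ(\cE,\,|S|>\delta/8)+e^{-cN^{2/3}}.
\end{equation}
The choice $S=1$ gives (iii).

For (ii), let $S$ be the real or the imaginary part of the difference in (\ref{eq:char}). The $k$th derivative of the average is $O(N^{-1-k/2})$. The $k$th derivative of the exponential is $O(N^{-k})$, and its first derivative is also $O((|\psi_\mu|+|\psi_\mu'|)/N)$. So (\ref{eq:S}) holds, and we combine (\ref{eq:transfer}) with Lemma \ref{le:rot}.

For (iv), let $S$ be a smooth function of the eight values of $(m,l,r^2,s^2)$ at times $t$ and $t+1$. We choose it equal to $0$ if $(Z(t),Z(t+1))\in\mathcal K$, and equal to $1$ if this point is outside $\mathcal U$ or outside a large ball. Since $|\nabla r^2|+|\nabla s^2|\le C|X_\mu|/N$, condition (\ref{eq:S}) holds again.
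\end{proof}

\section{Comparison with the SNA at small loading}

Let $\xi$ now denote a single pattern entry, $\eta=(\xi^2-a)/\ta$, and let $z,z'$ be standard Gaussian variables, all three of $\xi,z,z'$ being independent. For $Z=(m,l,r,s)$ define
\begin{equation}\label{eq:F}
F(Z)=\Big(\frac1a\EE\,\xi V,\ \EE\,\eta W,\ \EE\,zV,\ \EE\,z'W\Big),\qquad
h=\frac{\xi m+rz}a,\quad\theta=\eta l+\frac{sz'}{\ta},
\end{equation}
where $V$ and $W$ are evaluated at $(h,\theta)$. Integration by parts gives $F_3=\chi_hr$ and $F_4=\chi_\theta s$, with the susceptibilities
\[
\chi_h=\frac1a\EE\,\partial_hV,\qquad\chi_\theta=\frac1{\ta}\EE\,\partial_\theta W.
\]
The map $F$ is what remains of the recursive scheme of \cite{BBSV} when terms of order $\sqrt\alpha$ are dropped but the noise amplitudes are allowed to be of order one.

\begin{theorem}\label{th:small}
Fix $0<a<1$, $T>0$ and $0<\gamma<1/18$. There is a constant $C_*=C_*(a,T)$ such that for every $0<\alpha\le1/e$, with $\PP$-probability tending to one,
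\[
|Z(t+1)-F(Z(t))|\le C_*\omega\quad\text{for all }t\le N^\gamma,\qquad\omega=\sqrt{\alpha\log(1/\alpha)}.
\]
\end{theorem}

The proof is in Appendix B. The feedback from all earlier times, which prevents a closed solution in \cite{BBSV}, thus changes each step by only $O(\omega)$. This remains true when $r$ or $s$ is of order one, as in the spin-glass region.

\section{Memory induced by heat}

\subsection{Stationary equations}

We turn to activities close to one, and write
\[
\eps=1-a,\qquad\tau=\ta T,\qquad g(u)=\frac{2e^u}{1+2e^u}.
\]
Then $W(0,\theta)=g(\beta\theta)$ and $\beta/a=\eps/\tau$. Define
\[
G_s(u)=\EE\,g\Big(\frac{u+sz}\tau\Big),\qquad f_s(l)=G_s(0)-G_s(-l),\qquad R(s)=\EE\,z\,g\Big(\frac{sz}\tau\Big)=sG_s'(0).
\]
The function $V$ is odd in $h$, with $0\le\partial_hV\le\beta$, and $|\partial_hW|\le\beta$. It follows from (\ref{eq:F}) that
\begin{equation}\label{eq:sign}
|F_1|\le\frac\eps\tau|m|,\qquad F_3\le\frac\eps\tau r,\qquad
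\big|F_2-G_s(\eps l)+G_s(-al)\big|\le\frac{2\eps}\tau(|m|+r).
\end{equation}
Furthermore $\chi_\theta=\tau^{-1}\EE\,W(1-W)$ and $g'=g(1-g)$. Hence, for $|m|,|l|,r\le3$,
\begin{equation}\label{eq:limit}
F_2=f_s(l)+O_\tau(\eps),\qquad\chi_\theta=G_s'(0)+O_\tau(\eps),
\end{equation}
where the constants depend only on $\tau$. As $\eps\to0$, the stationary equations with $s>0$ become
\begin{equation}\label{eq:stat}
G_s'(0)=1,\qquad l=G_s(0)-G_s(-l).
\end{equation}

\begin{lemma}\label{le:stat}
Let $0<\tau<2/9$ and $u_0=\tau\ln2$.
\begin{itemize}
\item[(a)] $R$ is increasing, and $G_s'(0)$ decreases strictly from $2/(9\tau)$ to $0$ as $s$ goes from $0$ to $\infty$. So $G_s'(0)=1$ has a unique solution $s_*>0$.
\item[(b)] $f_s$ is increasing, and $f_s(l)>l$ for $0<l\le2u_0$ and $0\le s\le s_*$.
\item[(c)] There is $l_*>2u_0$ such that $f_{s_*}(l)>l$ on $(0,l_*)$ and $f_{s_*}(l)<l$ on $(l_*,\infty)$.
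\item[(d)] As $\tau\to0$, $s_*\to(2\pi)^{-1/2}$ and
\begin{equation}\label{eq:linear}
l_*=(3\ln2)\,\tau+O(\tau^3).
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $R'(s)=\tau^{-1}\EE\,z^2g'(sz/\tau)>0$. Only the even part of $g'$ contributes to $G_s'(0)=\tau^{-1}\EE\,g'(sz/\tau)$. This even part is $2(4+5\cosh u)/(5+4\cosh u)^2$, which decreases strictly in $|u|$ from $2/9$ to $0$.

(b), (c) The function $g(u/\tau)$ is a logistic distribution function centred at $-u_0$. So $G_s'(u)=k_s(u+u_0)$, where $k_s$ is a centred logistic density convolved with a centred Gaussian. It is even and strictly decreasing on $[0,\infty)$. Now $f_s(0)=0$, $f_s'(l)=k_s(u_0-l)$, and $k_s(u_0)\ge1$ for $s\le s_*$, with equality at $s_*$. Thus $f_s'>1$ on $(0,2u_0)$, and $f_{s_*}'<1$ on $(2u_0,\infty)$. As $f_s\le1$, both claims follow.

(d) For each $s>0$, $R(s)\to\EE\,z\one_{z>0}=(2\pi)^{-1/2}$. With (a) this gives the limit of $s_*$. Therefore $k_{s_*}$ and its derivatives converge uniformly to $e^{-\pi u^2}$ and its derivatives. Since $\int_0^le^{-\pi u^2}du<l$ for $l>0$, part (c) gives $l_*\to0$. Write $k_{s_*}(u)=k_{s_*}(0)-\nu u^2+O(u^4)$, where $\nu\to\pi$. Using $u_0<l_*$,
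\[
0=\int_0^{l_*}\big[k_{s_*}(u_0-u)-k_{s_*}(u_0)\big]du=\nu\Big(u_0l_*^2-\frac{l_*^3}3\Big)+O(l_*^5).
\]
So $l_*=3u_0+O(l_*^3)$, which is (\ref{eq:linear}).
\end{proof}

\subsection{The state reached by the dynamics}

\begin{theorem}\label{th:heat}
Fix $0<\tau<2/9$, $l_0>0$, $\kappa>0$ and $0<\gamma<1/18$. There is $a_0<1$ such that for every $a\in(a_0,1)$ there is $\alpha_0>0$ with the following property. Let $0<\alpha<\alpha_0$ and $T=\tau/\ta$, and suppose that $l(0)\ge l_0$ with probability tending to one. Then, for some $t_0$ independent of $N$ and with $\PP$-probability tending to one,
\[
|m(t)|\le\kappa,\qquad|l(t)-l_*(\tau)|\le\kappa,\qquad|s(t)-s_*(\tau)|\le\kappa\qquad\text{for all }t_0\le t\le N^\gamma.
\]
\end{theorem}

The proof is in Appendix C. The mechanism is the following. The activity noise starts at order $\sqrt\alpha$ and grows until the susceptibility has dropped to one. Its final size does not vanish as $\alpha\to0$. In this background a weak signal is neither amplified nor damped to first order, so its fate is decided by the curvature of the response $G_s$. A neuron has two active states and only one inactive state, and this moves the steepest point of the response to $-\tau\ln2$. The inactive sites of the pattern receive a negative signal and so see a gain larger than one. The memory is held by this entropy, and by (\ref{eq:linear}) it fades on cooling.

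The state is not visible in the equations for a single pattern at $\alpha=0$. There $s=0$, and the positive fixed point of $f_0(l)=2/3-g(-l/\tau)$ tends to $2/3$, not to $0$, as $\tau\to0$.

\begin{corollary}\label{co:re}
Fix $\kappa>0$ and $0<\gamma<1/18$, and start from $\sigma(0)=\xi^1$. For every $a$ sufficiently close to one there are temperatures $0<T_1<T_2<T_3<T_4$ such that, for all sufficiently small $\alpha>0$, some $t_0$ independent of $N$, and with probability tending to one, for all $t_0\le t\le N^\gamma$:
\[
\begin{array}{lll}
\text{at }T_1:&|m(t)-1|\le\kappa,&|l(t)-1|\le\kappa;\\
\text{at }T_2:&|m(t)|\le\kappa,&|l(t)|\le\kappa;\\
\text{at }T_3:&|m(t)|\le\kappa,&l(t)\ge0.3;\\
\text{at }T_4:&|m(t)|\le\kappa,&|l(t)|\le\kappa.
\end{array}
\]
\end{corollary}

\begin{proof}
For $T_2$ apply Theorem \ref{th:heat} with $\tau$ so small that $l_*<\kappa/2$. For $T_3$ apply it with $\tau=0.22$, where $l_*>0.44\ln2>0.304$. For $T_4$ take $\tau=1$. Then $G_s'\le1/4$, so (\ref{eq:sign}) and Theorem \ref{th:small} bring first $m,r$ and then $l$ down to $O(\omega)$.

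For $T_1$, let $|Z-(1,1,0,0)|\le\rho\le1/4$. If $|z|,|z'|\le\ta/(8\rho)$ in (\ref{eq:F}), the value of $kh+k^2\theta$ at $k=\xi$ exceeds the other two values by at least $1/2$. Hence
\[
|F(Z)-(1,1,0,0)|\le C\big(e^{-c/\rho^2}+e^{-\beta/2}\big),
\]
with $C,c$ depending only on $a$. Choose $\rho\le\kappa$ and then $T_1<T_2$ so small that the right side is at most $\rho/2$. With probability tending to one, $m(0)$ and $l(0)$ are close to $1$, and $r(0),s(0)\le2\sqrt\alpha$ by (F2). For small $\alpha$, Theorem \ref{th:small} then keeps $Z(t)$ within $\rho$ of $(1,1,0,0)$.
\end{proof}

\section{Concluding remarks}

At every positive temperature and loading, the ansatz of a single condensed pattern and the Gaussian form of the residual overlaps are valid for $N^\gamma$ steps, $\gamma<1/18$. The proof uses only that the entries are bounded with the right first two moments, and that $\log\pi$ has bounded derivatives. After deleting $K$, $\theta$ and $y$, it applies equally to the Little-Hopfield model. For the BEG network with activity close to one and small loading, it leads to a quadrupolar memory that is strengthened by heating.

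These results are asymptotic in $N$. We have not tried to optimise the exponent $1/18$, and we expect part (i) of Theorem \ref{th:main} to hold much longer. The thresholds $a_0$ and $\alpha_0$ are not explicit. At $T_2$ we show that the overlaps are small, not that they vanish. Nothing is claimed about thermodynamic equilibrium. Finally, the thermal noise is essential to the proof, and the case $T=0$ remains open.

\appendix

\section{The complete comparison calculation}

We prove Proposition \ref{pr:comp}. For a fixed path, with the fields computed from that path, let
\[
\Phi=\one_\cE\,e^{-H}\prod_{t<n}\prod_{j=1}^N\pi\big(\sigma_j(t+1)\,|\,h_j(t),\theta_j(t)\big).
\]
Then $\sum_{\rm paths}\Phi\le1$ for all values of the entries. The function $\Psi(\lambda)=\EE_\lambda[\one_\cE e^{-H}]$ is the average of this sum over the entries. It is a polynomial in $\lambda$, and
\begin{equation}\label{eq:der}
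\Psi'(\lambda)=\sum_{i,\mu}\sum_{\rm paths}\EE\big[\Phi(\zeta)-\Phi(\zeta')\big].
\end{equation}
Here $\Phi(v)$ is the value of $\Phi$ at $w_{i\mu}=v$, the vector $\zeta$ has the true law of an entry, $\zeta'$ is standard Gaussian, and the other entries are distributed as under $\PP_\lambda$. Define
\[
\Lambda_\mu=|\bar X_\mu(n)|+\sum_{t<n}\big(|X_\mu(t)|+|\hat X_\mu(t)|+N^{-1/2}\big).
\]

\subsection{A single entry}

Fix $(i,\mu)$, and a constant $R_0$ with $|\zeta|\le R_0$ and $\mathrm{Prob}(|\zeta'|\le R_0)\ge1/2$. Let $\Omega_{i\mu}$ be the event that $A$ and $B$, with $w_{i\mu}$ set to zero, have norm at most $(C_0-1)\sqrt N$. It does not involve $w_{i\mu}$. By (F1), its complement contributes at most $e^{-cN}$ to the $(i,\mu)$ term of (\ref{eq:der}).

Fix the other entries in $\Omega_{i\mu}$, a path in $\cE$, and a point $v_0$ with $|v_0|\le R_0$. Let $\Lambda$ be the value of $\Lambda_\mu$ at $w_{i\mu}=v_0$. Note that $\Lambda\ge nN^{-1/2}$. We claim that for all $v\in\RR^2$
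\begin{equation}\label{eq:claim}
|\nabla^k\log\Phi(v)|\le C\big(\Lambda+n|v|/N\big)^k,\qquad k=1,2,3.
\end{equation}
Because there are no self-couplings, all fields are affine functions of $v$. There are three contributions to $\log\Phi$.

\emph{The neuron $i$.} The derivative of $h_i(t)$ with respect to $A_{i\mu}$ is $(aN)^{-1}\sum_{j\ne i}A_{j\mu}\sigma_j(t)$. This is $x_\mu(t)/a+O(1/N)$, with $x_\mu(t)$ evaluated at $v_0$. The same holds for $\theta_i(t)$, with $B_{i\mu}$, $y_\mu(t)$ and $\ta$. So the factors with $j=i$ contribute at most $C\sum_{t<n}(|X_\mu(t)|+1/N)^k\le C\Lambda^k$.

\emph{The other neurons.} For $j\ne i$,
\[
\frac{\partial h_j(t)}{\partial A_{i\mu}}=\frac{A_{j\mu}\sigma_i(t)}{aN},\qquad
\frac{\partial\theta_j(t)}{\partial B_{i\mu}}=\frac{B_{j\mu}\sigma_i^2(t)}{\ta N}.
\]
We have $\sum_{j\ne i}|w_{j\mu}|^2\le CN$. For $k=2,3$ and all $v$, these factors therefore contribute at most
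\[
Cn\sum_{j\ne i}\big(|w_{j\mu}|/N\big)^k\le CnN^{-k/2}\le C\Lambda^k.
\]
At $v_0$, their contribution to the first derivative with respect to $A_{i\mu}$ is
\[
\frac\beta a\sum_{t<n}\sigma_i(t)\,\frac1N\sum_{j\ne i}A_{j\mu}\big(\sigma_j(t+1)-V_j(t)\big)
=\frac\beta a\sum_{t<n}\sigma_i(t)\big(\hat x_\mu(t)+O(1/N)\big).
\]
This is $O(\Lambda)$, and so is the analogous expression for $B_{i\mu}$. By the bound for $k=2$, the first derivative changes by at most $Cn|v-v_0|/N$ between $v_0$ and $v$.

\emph{The weight.} Between $v_0$ and $v$, each of $X_\mu(t)$ and $\bar X_\mu(n)$ changes by at most $C|v-v_0|/N$. So (H2) gives the bound (\ref{eq:claim}) for $H$. This proves the claim.

Integrating (\ref{eq:claim}) with $k=1$ from $v_0$ to $v$, and using $n/N\to0$, we get
\[
\Phi(v)\le C\,\Phi(v_0)\exp\big(C\Lambda^2+|v|^2/4\big).
\]
Since $n/N\le\Lambda$, (\ref{eq:claim}) also gives $|\nabla^3\Phi(v)|\le C\Phi(v)\Lambda^3(1+|v|)^3$. Now expand $\Phi$ to second order around $v=0$. The vectors $\zeta$ and $\zeta'$ have the same first and second moments, and $(1+|v|)^6e^{|v|^2/4}$ is integrable for both laws. Hence
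\begin{equation}\label{eq:one}
\big|\EE\,\Phi(\zeta)-\EE\,\Phi(\zeta')\big|\le C\,\Phi(v_0)\,\Lambda^3e^{C\Lambda^2}.
\end{equation}

\subsection{Summation over the entries}

The left side of (\ref{eq:one}) does not depend on $v_0$. We average over $v_0$ with the $\PP_\lambda$-law of $w_{i\mu}$, conditioned on $|w_{i\mu}|\le R_0$. This condition has probability at least $1/2$, and together with $\Omega_{i\mu}$ it implies $\Omega$. Inserting the result in (\ref{eq:der}),
\begin{equation}\label{eq:sum}
|\Psi'(\lambda)|\le CN\,\EE_\lambda\Big[\one_\Omega\one_\cE\,e^{-H}\sum_\mu\Lambda_\mu^3e^{C\Lambda_\mu^2}\Big]+e^{-cN}.
\end{equation}

Suppose first that $\|X(t)\|_3\le2\delta$ and $\|\hat X(t)\|_3\le\delta$ for all $t<n$. Minkowski's inequality gives $(\sum_\mu\Lambda_\mu^3)^{1/3}\le Cn\delta\le1$. This event contributes at most $CNn^3\delta^3\Psi(\lambda)\le Cn^3\sqrt N\,\Psi(\lambda)$ to (\ref{eq:sum}).

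On the rest of $\Omega$ we use $\Lambda_\mu\le Cn$, so that the sum over $\mu$ is at most $CNn^3e^{Cn^2}=e^{o(N^{2/3})}$. If some $\|X(t)\|_3$ with $t<n$ exceeds $2\delta$, then $e^{-H}\le e^{-N\delta^2}$ by (H1). The probability that some $\|\hat X(t)\|_3$ exceeds $\delta$ is at most $ne^{-cN^{2/3}}$ by Lemma \ref{le:thermal}. Altogether,
\[
|\Psi'(\lambda)|\le Cn^3\sqrt N\,\Psi(\lambda)+e^{-cN^{2/3}}.
\]
Gronwall's inequality on $[0,1]$ and $n^3\sqrt N=o(N^{2/3})$ complete the proof. \qed

\section{The recursion at small loading}

We work in the Gaussian network, with $\alpha\le1/e$. Call an event \emph{overwhelming} if it fails with probability at most $e^{-cN}$, where $c$ may depend on all fixed parameters. Constants in $O(\cdot)$ may depend on $a$ and $T$, but not on $\alpha$.

Let $I_k=\{i:\xi_i=k\}$, and let $A_i,B_i$ be the rows of $A,B$. By (F1) and the usual binomial and chi-square bounds, the following event is overwhelming: each $|I_k|$ differs from its mean by a relative error at most $\alpha$, and
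\begin{equation}\label{eq:basic}
\|A\|,\|B\|\le3\sqrt N,\qquad\frac{\alpha N}2\le|A_i|^2,|B_i|^2\le2\alpha N\ \text{ for all }i,\qquad r(0),s(0)\le2\sqrt\alpha.
\end{equation}
On this event $|m(t)|,|l(t)|\le2$ and $r(t),s(t)\le3$ at all times.

For unit vectors $\mathbf e=(e_1,\dots,e_4)$ in $\RR^M$, let $\Gamma_{\mathbf e}$ be the Gaussian law of
\[
P_i=\big((Ae_1)_i,(Ae_2)_i,(Be_3)_i,(Be_4)_i\big).
\]
The next lemma is a simple case of known results on projections of Gaussian samples; see \cite{MZ}.

\begin{lemma}\label{le:unif}
With overwhelming probability, for all $\mathbf e$ and $k$ simultaneously, the empirical law of $(P_i)_{i\in I_k}$ is within $O(\omega)$ of $\Gamma_{\mathbf e}$ in the quadratic Wasserstein distance.
\end{lemma}

\begin{proof}
Condition on sets $I_k$ of the sizes above, and fix $\mathbf e$. The mean of the distance tends to zero uniformly in $\mathbf e$, because $\Gamma_{\mathbf e}$ is the image of the standard Gaussian law on $\RR^4$ under a linear map of norm at most $2$. The distance is an $O(N^{-1/2})$-Lipschitz function of $(A,B)$. By (F2) it exceeds $L\omega$ with probability at most $2e^{-cL^2\omega^2N}$, where $c$ depends only on $a$.

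Let each $e_j$ range over a $\sqrt\alpha$-net of the sphere. There are at most $(3/\sqrt\alpha)^{4M}\le e^{8\omega^2N}$ choices, so for large $L$ a union bound applies. By (\ref{eq:basic}), moving each $e_j$ by $\sqrt\alpha$ changes the distance by $O(\sqrt\alpha)$.
\end{proof}

Consider a function $\phi$ on $\RR^4$ with $|\phi(0)|\le C$ and $|\phi(P)-\phi(P')|\le C|P-P'|(1+|P|+|P'|)$. By the lemma and the Cauchy-Schwarz inequality, its average over $I_k$ is within $O(\omega)$ of its $\Gamma_{\mathbf e}$-mean. The vectors $\mathbf e$ may depend on the disorder.

\begin{proof}[Proof of Theorem \ref{th:small}]
By (\ref{eq:JK}) and (\ref{eq:basic}),
\begin{equation}\label{eq:fields}
h_i=\frac{\xi_im+(Ax)_i}a+O(\alpha),\qquad\theta_i=\eta_il+\frac{(By)_i}{\ta}+O(\alpha).
\end{equation}
Choose $e_1,e_3$ with $x(t)=r(t)e_1$ and $y(t)=s(t)e_3$. By the preceding remark, the conditional means of $m(t+1)$ and $l(t+1)$ are $F_1(Z(t))+O(\omega)$ and $F_2(Z(t))+O(\omega)$. For every unit vector $e_2$, it also gives
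\[
e_2\cdot\frac1NA^TV(t)=(e_2\cdot e_1)\,\EE\,zV+O(\omega)=\chi_h\,e_2\cdot x(t)+O(\omega).
\]
Hence $x(t+1)=\chi_hx(t)+\hat x(t)+O(\omega)$ in Euclidean norm. In the same way, $y(t+1)=\chi_\theta y(t)+\hat y(t)+O(\omega)$.

The conditional means of $|\hat x(t)|^2$ and $|\hat y(t)|^2$ are at most $2\alpha$ by (\ref{eq:basic}). By (F2), both norms are at most $2\sqrt\alpha$ with overwhelming probability. By Hoeffding's inequality, $m(t+1)$ and $l(t+1)$ are within $\omega$ of their conditional means with overwhelming probability. Thus $|Z(t+1)-F(Z(t))|\le C\omega$ is overwhelming under $\QQ$, uniformly in $t$.

Apply Theorem \ref{th:main}(iv), averaged over $\xi$ and $\sigma(0)$. For $\mathcal K$ take the pairs $(Z,Z')\in[-3,3]^8$ with $|Z'-F(Z)|\le C\omega$, and for $\mathcal U$ the pairs with $|Z'-F(Z)|<2C\omega$. A union bound over $t\le N^\gamma$ finishes the proof.
\end{proof}

\section{Convergence to the quadrupolar state}

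We prove Theorem \ref{th:heat}, assuming as we may that $\kappa<l_*$. By Theorem \ref{th:main}(iv), and since $\kappa$ is arbitrary, it suffices to prove the conclusion under $\QQ$ with overwhelming probability, on the event $l(0)\ge l_0$. We work on the overwhelming events of Appendix B, for all $t\le N^\gamma$.

Constants marked with $\tau$ do not depend on $a$ or $\alpha$. We take first $\eps$ small, and then $\alpha$ small depending on $\eps$. By (\ref{eq:limit}) and Appendix B,
\begin{equation}\label{eq:rec}
l(t+1)=f_{s(t)}(l(t))+O_\tau(\eps),\qquad
s(t+1)=\big(G'_{s(t)}(0)+O_\tau(\eps)\big)s(t)+O(\omega).
\end{equation}
In particular $s(t+1)=R(s(t))+O_\tau(\eps)$.

\subsection{A trapping region}

Let $\eps\le\tau/2$. By (\ref{eq:sign}), $|m(t)|+r(t)=O(\omega)$ for all $t\ge t_1=\lceil\log_2(1/\alpha)\rceil$.

Put $l_1=\min(l_0,u_0)$. By Lemma \ref{le:stat} and continuity, there is $s_1>s_*$ such that $f_s(l_1)>l_1$ for all $s\in[0,s_1]$. Also $R(s_1)<s_1$. As $f_s$ and $R$ are increasing, for small $\eps$ the recursion (\ref{eq:rec}) cannot leave the region $\{l\ge l_1,\ s\le s_1\}$. It starts in this region.

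\subsection{Growth of the noise}

Initially $s$ is smaller than the error in (\ref{eq:rec}), so a finer argument is needed. We show that $s(t_2)>\alpha^{1/3}$ at some time $t_2$ between $t_1$ and $t_1+O(\log(1/\alpha))$.

Suppose that $t\ge t_1$ and $s(t)\le\alpha^{1/3}$. Let $\Delta_i=(h_i,\theta_i-\eta_il)$. Since $W$ is even in $h$,
\begin{equation}\label{eq:taylor}
W_i(t)=W(0,\eta_il)+\partial_\theta W(0,\eta_il)\,(\theta_i-\eta_il)+O\big(\min(|\Delta_i|,|\Delta_i|^2)\big).
\end{equation}
We apply $B^T/N$ to each of the three terms.

The first term is $g(\eps l/\tau)=2/3+O_\tau(\eps)$ outside $I_0$, and takes one value in $[0,1]$ on $I_0$. The chi-square bounds $|B^T\one|\le2N\sqrt\alpha$ and $|B^T\one_{I_0}|\le2N\sqrt{\eps\alpha}$ are overwhelming. So this term gives $y_0+O_\tau(\sqrt{\eps\alpha})$, where $y_0=\frac2{3N}B^T\one$ does not depend on time and $|y_0|\le2\sqrt\alpha$.

For the second term, use (\ref{eq:fields}) and Lemma \ref{le:unif} with the function $(Be_3)_i(Be_4)_i$. It gives $\chi y(t)+O(\omega s(t)+\alpha)$, where $\chi$ is $\chi_\theta$ at $Z=(0,l,0,0)$. By (\ref{eq:limit}), $\chi=\chi_0+O_\tau(\eps)$ with $\chi_0=2/(9\tau)>1$.

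For the third term, note that $\rho=|m|+r+s=O(\alpha^{1/3})$ and that $\min(u,u^2)$ is $2$-Lipschitz for $u\ge0$. By (\ref{eq:fields}) and the coupling provided by Lemma \ref{le:unif}, the root mean square of this term is $O(\rho^2+\rho\omega+\alpha)=O(\alpha^{2/3})$. Since $\|B\|\le3\sqrt N$, it gives a vector of norm $O(\alpha^{2/3})$.

For small $\alpha$, all these $O(\cdot)$ errors are below $\sqrt{\eps\alpha}$. In terms of $d(t)=y(t)+y_0/(\chi_0-1)$, we have obtained
\begin{equation}\label{eq:d}
\big|d(t+1)-\chi_0d(t)-\hat y(t)\big|\le C_\tau\sqrt\eps\,\big(|d(t)|+\sqrt\alpha\big).
\end{equation}
The average of $W_i(1-W_i)$ is $\tau\chi_\theta+O(\omega)$. This is close to $2/9$, hence at least $1/5$. Conditionally on the couplings and the past, (\ref{eq:basic}) gives
\[
\EE\,|\chi_0d(t)+\hat y(t)|^2=\chi_0^2|d(t)|^2+\frac1{N^2}\sum_i|B_i|^2W_i(1-W_i)\ge\chi_0^2|d(t)|^2+\frac\alpha{10}.
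\]
The norm $|\chi_0d(t)+\hat y(t)|$ is a convex, $3N^{-1/2}$-Lipschitz function of $\sigma^2(t+1)$. By (F2), with overwhelming probability it is within $\sqrt{\eps\alpha}$ of its root mean square.

Choose $\vartheta\in(0,\pi/2)$, depending only on $\tau$, with $\chi_0\cos\vartheta>1$. The root mean square is at least $\chi_0|d(t)|\cos\vartheta+\sqrt{\alpha/10}\,\sin\vartheta$. For small $\eps$, (\ref{eq:d}) now yields
\[
|d(t+1)|\ge(1+c_\tau)|d(t)|+c_\tau\sqrt\alpha .
\]
Since $s(t)\ge|d(t)|-C_\tau\sqrt\alpha$, the condition $s(t)\le\alpha^{1/3}$ fails within $O(\log(1/\alpha))$ steps.

\subsection{Approach to the fixed point}

Let $\kappa'>0$ be small, depending on $\tau$, $l_0$ and $\kappa$. By Lemma \ref{le:stat}(a) there is $c'>0$, depending only on $\tau$ and $\kappa'$, such that $G_s'(0)\ge1+2c'$ for $s\le s_*-\kappa'$ and $G_s'(0)\le1-2c'$ for $s\ge s_*+\kappa'$. Take $\eps$ small, and recall that $\omega=o(\alpha^{1/3})$. Then (\ref{eq:rec}) gives
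\[
\begin{array}{ll}
s(t+1)\ge(1+c')s(t)&\text{if }\alpha^{1/3}\le s(t)\le s_*-\kappa',\\[2pt]
s(t+1)\le(1-c')s(t)&\text{if }s(t)\ge s_*+\kappa'.
\end{array}
\]
Moreover $R$ is increasing, with $R(s_*-\kappa')>s_*-\kappa'$ and $R(s_*+\kappa')<s_*+\kappa'$. So each of the conditions $s\ge s_*-\kappa'$ and $s\le s_*+\kappa'$ persists once it holds. Hence $|s(t)-s_*|\le\kappa'$ from time $t_2+O(\log(1/\alpha))$ onwards.

From then on $l(t+1)=f_{s_*}(l(t))+O_\tau(\kappa'+\eps)$, with $l(t)\in[l_1,2]$. By Lemma \ref{le:stat}(c), $f_{s_*}(l)-l$ is bounded below by a positive constant on $[l_1,l_*-\kappa]\cup\{l_*-\kappa\}$, and above by a negative constant on $[l_*+\kappa,2]\cup\{l_*+\kappa\}$. For small $\kappa'$ and $\eps$ these constants dominate the error. Since $f_{s_*}$ is increasing, $l(t)$ enters $[l_*-\kappa,l_*+\kappa]$ after a bounded number of further steps and stays there. This proves the theorem, with $t_0=O(\log(1/\alpha))$. \qed

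\end{document}
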